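\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}

\title{Mean-field games with forward CARA utilities:\\
a short proof of the constant equilibrium theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of dos Reis and Platonov on the constant equilibrium of a mean-field portfolio game with log-normal stocks and zero-volatility forward utilities of CARA type. For such utilities the forward criterion is equivalent to maximizing one quadratic polynomial and translating the initial utility at constant speed. Existence, uniqueness, the consistency PDE, the explicit utility and non-existence in the critical case all follow from this equivalence. Uniqueness is meant among CARA maps, the class of the original theorem, for a given initial datum. Existence requires the candidate strategy to be admissible and to have integrable wealth. This condition is tacit in the original and is necessary.
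\end{abstract}

\noindent\textbf{Keywords:} Forward utility, mean-field games, relative performance, transport equation.

\section{Introduction}

This note revisits the mean-field game of dos Reis and Platonov \cite{dRP}. Each fund manager in that game trades her own stock, compares her wealth with the population average, and values the difference through a forward utility with constant absolute risk aversion (CARA). The main theorem \cite[Section 4.3]{dRP} finds the unique constant equilibrium and its utility map, and shows that there is no constant equilibrium in one critical case.

For utilities fixed at a terminal date, competition of this kind was studied by Espinosa and Touzi \cite{ET}. The present market is that of Lacker and Zariphopoulou \cite{LZ}, who solve the game through a Hamilton--Jacobi--Bellman equation. Later approaches use forward-backward SDEs \cite{FSZ} or, when all agents share one market, a reduction to a single-agent problem \cite{BG}. Forward utilities are due to Musiela and Zariphopoulou, see \cite{MZ}. We refer to \cite{AGZ} for two competing managers with forward criteria, and to \cite{Z} for the mean-field game in a common market.

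The works closest to ours are \cite{dRP} and Park's extension to random coefficients \cite{Park}. The proof in \cite{dRP} finds a candidate from a first-order condition and substitutes it into the drift to obtain a fully nonlinear PDE. It then solves the PDE by an exponential ansatz, and substitutes the PDE back into the drift to check optimality. Park proves existence by prescribing a measure-dependent exponential utility and verifying it with the It\^o--Wentzell--Lions formula.

We replace these stages by one equivalence, Proposition \ref{prop:best}. Along any strategy $\pi$, the drift of a CARA map $U$ is the first-order expression
\[
U_t+q(\pi_t)\,U_x,
\]
where $q$ is a quadratic polynomial that does not involve $U$. We show that the forward criterion holds exactly when the strategy maximizes $q$ and $U$ travels at speed $\max q$. No nonlinear PDE has to be derived or solved, and there is no ansatz and no separate verification. Being an equivalence, the statement also gives uniqueness of the utility map, which an ansatz does not. The whole proof consists of Section \ref{sec:best} and three short steps in Section \ref{sec:solve}.

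Several ingredients are known. The mean--variance form of $q$ is the Arrow--Pratt risk premium \cite{Pratt}. Reading an optimal strategy off the drift of an exponential is the method of Hu, Imkeller and M\"uller \cite{HIM}, and the resulting square appears in \cite{dRP,Park}. Writing the forward equation as a transport equation, with speed proportional to risk tolerance, goes back to \cite{MZ}. The scalar fixed point and the treatment of the critical case come from \cite{LZ}. Our contribution is to base the entire theorem on the transport form, and to prove the necessity of that form by comparing two opposite deviations from the optimal strategy.

\smallskip
\noindent\textbf{Organization of the paper.}
Section \ref{sec:market} sets up the model. Section \ref{sec:criteria} characterizes best responses and applies the result to finitely many players. Section \ref{sec:mfg} states and proves the mean-field theorem, and Section \ref{sec:outlook} records an open question.

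\section{The market, forward utilities and CARA preferences}
\label{sec:market}

\textbf{The market.}
We use the model of \cite[Section 4]{dRP}. A probability space carries two Brownian motions $W,B$ and a random \emph{type} $\zeta=(\xi,\delta,\theta,\mu,\nu,\sigma)$, all three independent, with
\[
\xi\in\bR,\quad \delta>0,\quad \theta\in[0,1],\quad \mu>0,\quad \nu,\sigma\geqslant0,\quad \Gamma:=\nu^2+\sigma^2>0 .
\]
Let $\bF=(\cF_t)_{t\geqslant 0}$ be the augmented filtration generated by $\zeta$, $W$ and $B$, with $\zeta$ known at time zero. Let $\bF^B=(\cF^B_t)_{t\geqslant0}$ be the filtration of the common noise $B$. The cumulative return of the generic agent's stock is
\[
R_t=\mu t+\nu W_t+\sigma B_t .
\]

\noindent\textbf{The agent's wealth.}
The admissible set $\cA$ consists of the progressively measurable real processes $\pi$ with $\bE\int_0^T\pi_t^2\,dt<\infty$ for every $T$. We identify strategies that agree $dt\otimes d\bP$-a.e. Given a benchmark process $\overline X$, the wealth and the relative wealth are
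\[
X^\pi_t=\xi+\int_0^t\pi_s\,dR_s,\qquad Z^\pi_t=X^\pi_t-\theta\overline X_t .
\]

\noindent\textbf{The agent's preferences.}
The next definition collects the regularity, zero-volatility and CARA assumptions of \cite{dRP}.

\begin{definition}[CARA map]
A progressively measurable random field $U$ on $\bR\times[0,\infty)$ is a \emph{CARA map} if, almost surely, the derivatives $U_t,U_x,U_{xx}$ exist and
\[
dU(x,t)=U_t(x,t)\,dt,\qquad U_x>0,\qquad U_{xx}=-U_x/\delta .
\]
Its \emph{initial datum} is $u_0=U(\cdot,0)$.
\end{definition}

A CARA map is strictly increasing and strictly concave in $x$. Integrating in $x$ gives
\begin{equation}\label{eq:form}
U(x,t)=C_t-e^{f_t-x/\delta}.
\end{equation}
Both $C_t$ and $e^{f_t}$ are linear combinations of $U(0,t)$ and $U(1,t)$ with coefficients depending only on $\delta$. Hence $C$ and $f$ are adapted, differentiable and locally absolutely continuous.

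\begin{definition}[Forward relative performance]\label{def:forward}
Given $\overline X$, a field $U$, strictly increasing and strictly concave in $x$, is a \emph{forward relative performance with optimal strategy} $\pi^*\in\cA$ if $U(Z^\pi_t,t)$ is a local supermartingale for every $\pi\in\cA$ and a local martingale for $\pi=\pi^*$.
\end{definition}

As usual, the local properties refer to the process minus its initial value. By uniqueness of the semimartingale decomposition, an It\^o process is a local supermartingale exactly when its drift is nonpositive $dt\otimes d\bP$-a.e., and a local martingale exactly when its drift vanishes a.e.

\section{Forward relative performance criteria}
\label{sec:criteria}

\subsection{Best responses}
\label{sec:best}

Fix real numbers $\overline X_0,a,b$ and take the benchmark
\begin{equation}\label{eq:bench}
\overline X_t=\overline X_0+bt+aB_t .
\end{equation}
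When the agent holds the amount $p$, her relative wealth has drift $\mu p-\theta b$ and variance rate $\nu^2p^2+(\sigma p-\theta a)^2$. Define
\begin{equation}\label{eq:q}
q(p):=\mu p-\theta b-\frac{\nu^2p^2+(\sigma p-\theta a)^2}{2\delta}
=\delta\lambda-\frac{\Gamma}{2\delta}\,(p-\widehat\pi)^2,
\end{equation}
where comparison of coefficients gives
\begin{equation}\label{eq:vertex}
\widehat\pi=\frac{\theta\sigma a+\mu\delta}{\Gamma},\qquad
\lambda=-\frac{\theta}{\delta}\,b+\frac1{2\Gamma}\Big(\mu+\frac\theta\delta\,\sigma a\Big)^2-\frac{\theta^2a^2}{2\delta^2}.
\end{equation}
For a CARA map, \eqref{eq:form} gives $U_t+\delta\lambda U_x=C'+(\lambda-f')e^{f-x/\delta}$. Therefore
\begin{equation}\label{eq:transport}
U_t+\delta\lambda U_x\equiv0
\quad\Longleftrightarrow\quad
C'=0,\ f'=\lambda\ \text{ a.e.}
\quad\Longleftrightarrow\quad
U(x,t)\equiv u_0(x-\delta\lambda t).
\end{equation}

\begin{proposition}[Best responses]\label{prop:best}
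Let $U$ be a CARA map, let $\pi^*\in\cA$, and let $\overline X$ be given by \eqref{eq:bench}. Then $U$ is a forward relative performance with optimal strategy $\pi^*$ if and only if
\[
\pi^*=\widehat\pi\qquad\text{and}\qquad U(x,t)=u_0(x-\delta\lambda t).
\]
\end{proposition}

\begin{proof}
By It\^o's formula for the exponential in \eqref{eq:form}, the drift of $U(Z^\pi_t,t)$ is
\begin{equation}\label{eq:drift}
D^\pi_t=\big(U_t+q(\pi_t)U_x\big)(Z^\pi_t,t)
=C'_t+\Big(\frac{q(\pi_t)}{\delta}-f'_t\Big)e^{f_t-Z^\pi_t/\delta}.
\end{equation}
If $U(x,t)=u_0(x-\delta\lambda t)$, then $D^\pi=(q(\pi)-\delta\lambda)U_x$. By \eqref{eq:q} this is nonpositive, and it vanishes for $\pi=\widehat\pi$.

Conversely, suppose that $D^\pi\leqslant0=D^{\pi^*}$ a.e.\ for every $\pi\in\cA$. Fix $s>0$ and take $\pi=\pi^*\pm\1_{[0,s]}$. After time $s$ we have $\pi=\pi^*$ and $Z^\pi=Z^{\pi^*}\pm R_s$, so \eqref{eq:drift} and $D^{\pi^*}=0$ give
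\[
0\geqslant D^\pi_t=C'_t\,\big(1-e^{\mp R_s/\delta}\big)\qquad\text{for a.e. }t>s .
\]
Since $R_s\neq0$ a.s., the two brackets have opposite signs. As $s$ is arbitrary, $C'=0$ a.e. Thus $D^\pi$ has the sign of $q(\pi)-\delta f'$, and almost everywhere
\[
q(\pi^*_t+h)\leqslant\delta f'_t=q(\pi^*_t)\qquad\text{for all rational }h .
\]
So $\pi^*_t$ maximizes $q$. By \eqref{eq:q}, $\pi^*=\widehat\pi$ and $f'=\lambda$, and \eqref{eq:transport} concludes the proof.
\end{proof}

\subsection{The finite-player game}

The same argument recovers the finite-player result of \cite[Section 3.2]{dRP}. This subsection is not used later.

Take $n\geqslant2$ agents with deterministic types, independent noises $W^1,\dots,W^n,B$ observed by all, and CARA maps $U^i$. The benchmark of agent $i$ is the average wealth of the others. Real numbers $\pi^1,\dots,\pi^n$ form a \emph{constant forward Nash equilibrium} if each $U^i$ is a forward relative performance with optimal strategy $\pi^i$.

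The benchmark of agent $i$ then has the form \eqref{eq:bench} with coefficients $a_i,b_i$, plus a Brownian term of variance rate $w_i$ that is independent of $(W^i,B)$. Here
\[
a_i=\frac1{n-1}\sum_{k\ne i}\sigma_k\pi^k,\qquad
b_i=\frac1{n-1}\sum_{k\ne i}\mu_k\pi^k,\qquad
w_i=\frac1{(n-1)^2}\sum_{k\ne i}(\nu_k\pi^k)^2 .
\]
In the proof above, the extra term only lowers $q$ by the constant $\theta_i^2w_i/(2\delta_i)$. The equilibrium conditions are therefore
\[
\Gamma_i\pi^i=\theta_i\sigma_ia_i+\mu_i\delta_i,\qquad U^i(x,t)=u^i_0(x-\delta_i\lambda_it),
\]
where $\lambda_i$ is the value in \eqref{eq:vertex} less $\theta_i^2w_i/(2\delta_i^2)$. Put $y=\frac1n\sum_k\sigma_k\pi^k$ and $K_i=\Gamma_i+\theta_i\sigma_i^2/(n-1)$. The equations for the strategies become
\[
\pi^i=\frac1{K_i}\Big(\frac{n\theta_i\sigma_i}{n-1}\,y+\mu_i\delta_i\Big),\qquad
y=\psi^\sigma_ny+\varphi^\sigma_n,
\]
with $\psi_n^\sigma=\frac1{n-1}\sum_i\theta_i\sigma_i^2/K_i$ and $\varphi_n^\sigma=\frac1n\sum_i\delta_i\mu_i\sigma_i/K_i$. They have exactly one solution when $\psi_n^\sigma\ne1$.

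\section{The mean field game}
\label{sec:mfg}

\subsection{The equilibrium}

\begin{definition}[MF-forward CARA equilibrium, after \cite{dRP}]\label{def:eq}
Let $\overline X$ be a square-integrable $\bF^B$-adapted process, taken in a continuous version. A triple $(U,\pi^*,\overline X)$ is an \emph{equilibrium} if
\begin{enumerate}[i)]
\item $U$ is a CARA map;
\item given $\overline X$, $U$ is a forward relative performance with optimal strategy $\pi^*\in\cA$;
\item for every $t\geqslant0$, $X^{\pi^*}_t$ is integrable and $\overline X_t=\bE[X^{\pi^*}_t\mid\cF^B_t]$.
\end{enumerate}
It is \emph{constant} if $\pi^*$ is an $\cF_0$-measurable random variable that does not depend on time.
\end{definition}

\subsection{Solving the game}
\label{sec:solve}

\begin{theorem}[dos Reis and Platonov]\label{thm:main}
Fix a CARA initial datum $u_0$, and suppose that
\[
\psi^\sigma=\bE\Big[\frac{\theta\sigma^2}{\Gamma}\Big],\quad
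\varphi^\sigma=\bE\Big[\frac{\delta\mu\sigma}{\Gamma}\Big],\quad
\psi^\mu=\bE\Big[\frac{\theta\mu\sigma}{\Gamma}\Big],\quad
\varphi^\mu=\bE\Big[\frac{\delta\mu^2}{\Gamma}\Big]
\]
are finite. If $\psi^\sigma=1$, there is no constant equilibrium. If $\psi^\sigma\neq1$, put
\begin{equation}\label{eq:solution}
a=\frac{\varphi^\sigma}{1-\psi^\sigma},\qquad
b=\psi^\mu a+\varphi^\mu,\qquad
\pi^*=\frac1{\nu^2+\sigma^2}\Big(\theta\sigma\frac{\varphi^\sigma}{1-\psi^\sigma}+\mu\delta\Big),
\end{equation}
and define $\lambda$ by \eqref{eq:vertex}. Then the following hold.
\begin{enumerate}[(1)]
\item A constant equilibrium with initial datum $u_0$ exists if and only if $\pi^*$ is admissible and has integrable wealth, that is,
\begin{equation}\label{eq:int}
\bE\big[(\pi^*)^2+|\xi|+|\nu\pi^*|\big]<\infty .
\end{equation}
It is then unique. Its strategy is $\pi^*$, with $\bE[\sigma\pi^*]=a$ and $\bE[\mu\pi^*]=b$, and its average wealth is $\overline X_t=\bE[\xi]+bt+aB_t$.
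\item Its utility map is the unique CARA map with initial datum $u_0$ that solves
\begin{equation}\label{eq:pde}
U_t=\theta\Big(b-\frac{\mu\sigma a}{\Gamma}\Big)U_x
+\frac{\mu^2}{2\Gamma}\,\frac{U_x^2}{U_{xx}}
+\frac{\theta^2a^2}{2}\Big(\frac{\sigma^2}{\Gamma}-1\Big)U_{xx}.
\end{equation}
\item This map is $U(x,t)=u_0(x-\delta\lambda t)$. In particular, $U(x,t)=u_0(x)e^{\lambda t}$ when $u_0(x)=-e^{-x/\delta}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Integrability]
Condition \eqref{eq:int} is not displayed in the theorem of \cite{dRP}, whose proof restricts attention to square-integrable constant strategies and takes conditional expectations of their wealth. By part (1), it excludes no case in which a constant equilibrium exists. It does not follow from the other hypotheses. For example, let $\theta=\nu=0$ and $\mu=\sigma=1$, and let $\delta$ be integrable but not square-integrable. The four constants are then finite, yet $\pi^*=\delta\notin\cA$.
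\end{remark}

\begin{remark}[The uniqueness class]
Positive multiples of a solution of \eqref{eq:pde} are again solutions, so uniqueness requires a fixed initial datum. The CARA class is the one in which \cite{dRP} states its theorem, and the proof there imposes $U_x/U_{xx}=-\delta$ at all times. Section \ref{sec:zero} shows that, for smooth utilities depending only on the type, the constant equilibrium stays unique when this relation is imposed at time zero alone.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1. The average wealth.}
A constant strategy $\pi$ has wealth $X^\pi_t=\xi+\mu\pi t+\nu\pi W_t+\sigma\pi B_t$. This is integrable for all $t$ exactly when $\xi$, $\mu\pi$, $\nu\pi$ and $\sigma\pi$ are. (For necessity, note that changing the sign of $W$ or of $B$ preserves the law of $X^\pi$, and take differences.) In that case independence gives
\begin{equation}\label{eq:average}
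\bE[X^\pi_t\mid\cF^B_t]=\bE[\xi]+\bE[\mu\pi]\,t+\bE[\sigma\pi]\,B_t .
\end{equation}

\emph{Step 2. The fixed point.}
By \eqref{eq:average} and Proposition \ref{prop:best}, the constant equilibria with initial datum $u_0$ are exactly the triples
\[
\big(u_0(x-\delta\lambda t),\ \widehat\pi,\ \bE[\xi]+bt+aB_t\big),\qquad a,b\in\bR,
\]
for which $\widehat\pi$ satisfies \eqref{eq:int} and
\[
a=\bE[\sigma\widehat\pi]=\psi^\sigma a+\varphi^\sigma,\qquad
b=\bE[\mu\widehat\pi]=\psi^\mu a+\varphi^\mu .
\]
Here $\sigma\widehat\pi$ and $\mu\widehat\pi$ are integrable because the four constants are finite. If $\psi^\sigma\ne1$, the only solution is \eqref{eq:solution}, which proves (1) and (3). If $\psi^\sigma=1$, then $\bP(\sigma>0)>0$. Hence $\varphi^\sigma>0$, and the equation for $a$ has no solution.

\emph{Step 3. The PDE.}
A CARA map satisfies $U_{xx}=-U_x/\delta$ and $U_x^2/U_{xx}=-\delta U_x$. The right-hand side of \eqref{eq:pde} is therefore
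\[
\Big(\theta b-\frac{(\theta\sigma a+\mu\delta)^2}{2\delta\Gamma}+\frac{\theta^2a^2}{2\delta}\Big)U_x=-\delta\lambda U_x,
\]
and (2) follows from \eqref{eq:transport}.
\end{proof}

\subsection{CARA preferences at time zero only}
\label{sec:zero}

The following complement is not needed for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:zero}
Let $U$ be an $\cF_0$-measurable field with paths in $C^{2,1}(\bR\times[0,\infty))$, such that $U_x>0$ and $U_{xx}(\cdot,0)=-U_x(\cdot,0)/\delta$. If $(U,\pi^*,\overline X)$ satisfies ii) and iii) of Definition \ref{def:eq} with a constant strategy $\pi^*$, then $U$ is a CARA map.
\end{proposition}

\begin{proof}
By \eqref{eq:average}, $\overline X$ has the form \eqref{eq:bench}. The drift of $U(Z^\pi_t,t)$ is $G(Z^\pi_t,t,\pi_t)$, where
\[
G(x,t,p)=U_t+(\mu p-\theta b)U_x+\tfrac12\big(\nu^2p^2+(\sigma p-\theta a)^2\big)U_{xx}
\]
is continuous. Fix $s\geqslant0$, take $\pi=\pi^*+h\1_{(s,\infty)}$ with $h$ rational, and let $t\downarrow s$. This gives $G(Z^{\pi^*}_s,s,\pi^*+h)\leqslant0$ a.s., with equality at $h=0$. The derivative in $h$ therefore vanishes at $0$:
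\[
(\mu U_x+\kappa U_{xx})(Z^{\pi^*}_s,s)=0\quad\text{a.s.},\qquad \kappa:=\Gamma\pi^*-\theta\sigma a .
\]
The case $s=0$ gives $\kappa=\delta\mu$. Hence $U_x+\delta U_{xx}$ vanishes a.s.\ at $(Z^{\pi^*}_s,s)$ for each $s$. Given $\cF_0$, the field $U$ is deterministic and $Z^{\pi^*}_s$ is Gaussian. For $s>0$ this Gaussian is nondegenerate, because its covariance with $R_s$ is $\kappa s>0$. Taking rational $s$ and using continuity, we obtain $U_x+\delta U_{xx}\equiv0$ a.s.
\end{proof}

\section{Outlook and open questions}
\label{sec:outlook}

For CARA maps and constant equilibria, the forward game reduces to the static mean--variance game with payoff $q$, and the utility travels at a speed equal to the value of that game. Outside the CARA class, \eqref{eq:pde} is a fully nonlinear equation posed in the ill-posed time direction; see \cite{AGZ} for the difficulties of such equations. Neither \cite{dRP} nor this note decides whether it has an increasing concave solution that starts from an exponential datum and later leaves the CARA class. By Proposition \ref{prop:zero}, a smooth solution of this kind that depends only on the type could not support a constant equilibrium.

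\end{document}
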